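# On the Worst-Case Behaviour of Alternating Least Squares Optimisation under Stable Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espig, Hackbusch and Khachatryan analysed the alternating least squares method with minimum norm micro-steps for arbitrary multilinear tensor formats. Their main assumption is that the parameters are bounded and that the ranks of the micro-step matrices persist in the limit. We determine the worst case under this assumption, imposed at every accumulation point. The function values approach their limit like $O(k^{-\alpha})$ for some $\alpha>1/3$, and $1/3$ cannot be replaced by a larger number. The represented tensors need not converge. For every $m\ge2$ and $\beta>2/3$ we construct a trilinear problem in which, for suitable initial guesses, they shadow an isometric copy of any given sequence of unit vectors in $\mathbb R^m$ with increments $O(k^{-\beta})$. For $\beta=2/3$ no such problem exists. It follows that every compact connected subset of a sphere occurs as a set of accumulation points, and that convergence can be slower than any prescribed rate. The formats in these examples are constructed for the purpose.

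**Keywords:** tensor format, alternating least squares, minimum norm solution, rate of convergence, lower bound.

**MSC:** 15A69, 49M20, 65K05, 90C26.

## 1 Introduction

High-dimensional linear systems are often solved approximately in a tensor format. Since the format is linear in each parameter, optimising one parameter at a time requires only linear algebra. The resulting subproblems may be singular, and the customary remedy is the pseudoinverse. This article studies the effect of that remedy on convergence.

Let $\mathcal V=\bigotimes_{\nu=1}^d\mathbb R^{m_\nu}$, let $A$ be symmetric and positive definite on $\mathcal V$, and let $b\in\mathcal V\setminus\{0\}$. A *tensor format* is a multilinear map $U:P=P_1\times\dots\times P_L\to\mathcal V$, where $L\geq2$ and the $P_\mu$ are Euclidean spaces. We consider
$$
f(v):=\frac1{\|b\|^2}\Big[\frac12\langle Av,v\rangle-\langle b,v\rangle\Big],\qquad F:=f\circ U .
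$$
The alternating least squares (ALS) method passes from $\underline p_k=(p_1^k,\dots,p_L^k)$ to $\underline p_{k+1}$ in $L$ micro-steps. In the $\mu$-th of them, $p_\mu^{k+1}$ is the minimiser *of smallest norm* of
$$
F(p_1^{k+1},\dots,p_{\mu-1}^{k+1},\,\cdot\,,p_{\mu+1}^k,\dots,p_L^k).
$$
We write $v_k:=U(\underline p_k)$ and $e_k:=f(v_k)-\lim_{j\to\infty}f(v_j)$.

This is the setting of Espig, Hackbusch and Khachatryan [4]; see Mohlenkamp [8] for the canonical format. Assumption A2 of [4] requires bounded parameters and micro-step matrices whose ranks do not drop in the limit. Under A2, accumulation points of $(v_k)$ are critical [4, Theorem 4.13]. Convergence is obtained if one accumulation point is isolated [4, Theorem 4.21].

More is known for uniformly injective micro-step matrices. The Łojasiewicz inequality then gives convergence at an algebraic rate without any isolation hypothesis, see Xu and Yin [13] and Uschmajew [12, Theorem 13]. The need for injectivity in this theory is discussed in [3, Section 5.2]. For local results we refer to [6, 10], and for low-rank matrices to [9]. In the negative direction, Powell [11] showed that exact coordinate descent can cycle, and Bolte and Pauwels [1] showed that it can fail to converge for a smooth convex function. Neither of these objectives is polynomial.

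Stable ranks keep the nonzero singular values of all micro-step matrices away from zero. One might therefore expect the theory of the injective case to carry over, and the isolation hypothesis of [4] to be superfluous. We show that this is false, and we identify the rate that remains. We use a uniform version A2\* of A2, in which the ranks are stable at every accumulation point.

* Under A2\*, we have $e_k=O(k^{-\alpha})$ for some $\alpha>1/3$ (Theorem 3.1).
* For every $N\ge4$ there is a trilinear format, with $A=\mathrm{Id}$, and an ALS sequence satisfying A2\* for which $e_k\asymp k^{-(N+1)/(3N-1)}$. Hence $1/3$ is sharp (Theorem 5.4).
* For $m\ge2$ and $\beta>2/3$, one such problem shadows, up to a fixed isometry, every sequence of unit vectors in $\mathbb R^m$ with increments $O(k^{-\beta})$. Only the initial guess depends on the sequence (Theorem 5.4).

The examples satisfy A2 as well. Their formats are specially constructed, and their initial guesses form a one-parameter family. No lower bound is claimed for the canonical or tensor train format, or for generic initial guesses.

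Section 2 describes the minimum norm micro-step. The upper bound is proved in Section 3, together with a rank condition that does guarantee convergence. In Section 4 we introduce a rational recursion that can follow a prescribed sequence, and in Section 5 we realise it exactly as an ALS iteration. Section 6 contains examples with arbitrary accumulation sets and arbitrarily slow convergence, and shows that the exponent $2/3$ is sharp.

## 2 Minimum Norm Micro-Steps and Stable Ranks

**Notation 2.1.** For $\underline p\in P$, let $W_\mu(\underline p):P_\mu\to\mathcal V$ be the linear map obtained from $U$ by fixing all arguments except the $\mu$-th. For $0\le\mu\le L$ set
$$
\underline p_{k,\mu}:=(p_1^{k+1},\dots,p_\mu^{k+1},p_{\mu+1}^k,\dots,p_L^k),\qquad v_{k,\mu}:=U(\underline p_{k,\mu}).
$$
The $\mu$-th micro-step matrix is $W_{k,\mu}:=W_\mu(\underline p_{k,\mu})$, and $W_{k,\mu}^\dagger$ is its pseudoinverse. The set of all accumulation points of the sequences $(\underline p_{k,\mu})_k$ is denoted by $\mathcal P$. The letter $C$ stands for constants independent of the iteration index. We write $g_k\asymp\tilde g_k$ if the quotient lies between two positive constants.

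**Assumption 2.2 (A2\*).** The sequence $(\underline p_k)$ is bounded, and for all sufficiently large $k$
$$
\operatorname{rank}W_{k,\mu}=\operatorname{rank}W_\mu(\underline p^*)\qquad\text{for all }1\le\mu\le L\text{ and all }\underline p^*\in\mathcal P .
$$

**Remark 2.3.** Assumption A2 of [4] asks for this equality along a subsequence, at an accumulation point of smallest norm. Thus A2\* implies A2 for every subsequence. It also implies
$$
\sup_{k,\mu}\|W_{k,\mu}^\dagger\|<\infty ,\tag{1}
$$
since otherwise a subsequence of $(W_{k,\mu})_k$ would converge to a matrix $W_\mu(\underline p^*)$ of smaller rank.

The tensor $v_{k,\mu}$ minimises $f$ on the range of $W_{k,\mu}$, and this subspace contains $v_{k,\mu-1}$ and $0$. As in [4, Section 4], it follows for $1\le\mu\le L$ that
$$
f(v_{k,\mu-1})-f(v_{k,\mu})=\frac{\|v_{k,\mu}-v_{k,\mu-1}\|_A^2}{2\|b\|^2},\qquad f(v_{k,\mu})=-\frac{\|v_{k,\mu}\|_A^2}{2\|b\|^2}.\tag{2}
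$$
In particular, $e_k$ decreases to zero.

**Lemma 2.4.** *Under A2\* we have*
$$
\|\underline p_{k+1}-\underline p_k\|^2\le\|\underline p_k\|^2-\|\underline p_{k+1}\|^2+C\sqrt{e_k-e_{k+1}} .
$$

*Proof.* The minimum norm solution $p_\mu^{k+1}$ is orthogonal to the kernel of $W_{k,\mu}$. Therefore
$$
\begin{aligned}
\|p_\mu^{k+1}-p_\mu^k\|^2-\|p_\mu^k\|^2+\|p_\mu^{k+1}\|^2
&=2\langle p_\mu^{k+1},\,p_\mu^{k+1}-p_\mu^k\rangle\\
&=2\langle p_\mu^{k+1},\,W_{k,\mu}^\dagger(v_{k,\mu}-v_{k,\mu-1})\rangle .
\end{aligned}
$$
Sum over $\mu$ and use (1) and (2). ∎

For uniformly injective micro-step matrices, the parameters move by the same order as the tensors. Lemma 2.4 allows them to move by the square root of that order.

## 3 Convergence Analysis

We use the Łojasiewicz inequality [7]: if $F$ is real analytic, every point $\underline p^*$ has a neighbourhood on which $|F-F(\underline p^*)|^\vartheta\le C\|F'\|$ for some $\vartheta\in(0,1)$. The exponent may be increased. If $(\underline p_k)$ is bounded, then $\mathcal P$ is compact and $F$ is constant on it. A finite covering gives $\vartheta\in(\frac12,1)$ such that
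$$
\Big(F(\underline p_{k,\mu})-\lim_{j\to\infty}f(v_j)\Big)^{\vartheta}\le C\|F'(\underline p_{k,\mu})\|\tag{3}
$$
for all $\mu$ and all large $k$.

**Theorem 3.1.** *Suppose that the ALS sequence satisfies A2\*. Then there is $\alpha\in(\frac13,1)$ with*
$$
e_k=O(k^{-\alpha}),\qquad\sum_{j\le k}\|v_{j+1}-v_j\|=O\big(k^{(1-\alpha)/2}\big)=o\big(k^{1/3}\big).
$$

*Proof.* The $\mu$-th block of $F'$ vanishes at $\underline p_{k,\mu}$, and $F'$ is Lipschitz continuous on bounded sets. Hence $\|F'(\underline p_k)\|\le C\|\underline p_{k+1}-\underline p_k\|$. We combine this with (3) and Lemma 2.4 and sum over the indices $k,\dots,2k-1$. The squared norms telescope, so that
$$
k\,e_{2k}^{2\vartheta}\le C+C\sum_{j=k}^{2k-1}\sqrt{e_j-e_{j+1}}\le C+C\sqrt{k\,e_k}.
$$
Set $\alpha:=1/(4\vartheta-1)$ and $c_k:=k^\alpha e_k$. Since $1-2\vartheta\alpha=(1-\alpha)/2>0$, we obtain $c_{2k}^{2\vartheta}\le C+C\sqrt{c_k}$. Thus $c_k$ is bounded along the powers of two. By monotonicity of $e_k$ it is bounded for all $k$.

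From (2) and the Cauchy–Schwarz inequality we get
$$
\sum_{j=k}^{2k-1}\|v_{j+1}-v_j\|\le C\sqrt{k\,e_k}.\tag{4}
$$
Summation over dyadic blocks gives the second assertion. ∎

For comparison, we show that convergence holds if the limiting ranks are the largest ones the format admits. Injectivity is not needed. As in the stationarity theorem of Grippo and Sciandrone [5], two blocks are exempt from the hypothesis.

**Proposition 3.2.** *Let $(\underline p_k)$ be bounded, and suppose that*
$$
\operatorname{rank}W_\mu(\underline p^*)=\max_{\underline p\in P}\operatorname{rank}W_\mu(\underline p)\qquad(2\le\mu\le L-1,\ \underline p^*\in\mathcal P).
$$
*Then $v_k$ converges to a tensor $\bar v=U(\underline p^*)$ with $F'(\underline p^*)=0$. For some $\alpha>1$ we have $e_k=O(k^{-\alpha})$ and $\|v_k-\bar v\|=O(k^{(1-\alpha)/2})$.*

*Proof.* Let $2\le\mu\le L-1$, and let $\hat v(\underline p)$ minimise $f$ on the range of $W_\mu(\underline p)$. The map $\hat v$ is independent of $p_\mu$. It is smooth on the open set where the rank is maximal, and this set contains $\mathcal P$. We have
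$$
F(\underline p)=f(\hat v(\underline p))+\frac{\|U(\underline p)-\hat v(\underline p)\|_A^2}{2\|b\|^2}.
$$
For large $k$, the first term has the same derivative at $\underline p_{k,\mu-1}$ and at $\underline p_{k,\mu}$. The derivative of the second term is $O(\|v_{k,\mu}-v_{k,\mu-1}\|)$ at the former point and zero at the latter. By (2), the gradients $F'(\underline p_{k,1}),\dots,F'(\underline p_{k,L-1})$ therefore differ by $O(\sqrt{e_k-e_{k+1}})$.

The $\mu$-th block of $F'(\underline p_{k,\mu})$ vanishes, and the $L$-th block of $F'(\underline p_{k,L-1})$ equals $\|b\|^{-2}W_{k,L}^TA(v_{k,L-1}-v_{k,L})$. Consequently,
$$
\|F'(\underline p_{k,1})\|^2\le C(e_k-e_{k+1}).\tag{5}
$$
With (3) this yields $k\,e_{2k}^{2\vartheta}\le Ce_k$. For $\alpha:=1/(2\vartheta-1)$ and $c_k:=k^\alpha e_k$ we obtain $c_{2k}^{2\vartheta}\le Cc_k$, so $c_k$ is bounded as before. Now (4) gives convergence and the stated rate. By (5), every accumulation point of $(\underline p_{k,1})$ is a stationary representation of $\bar v$. ∎

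**Remark 3.3.** Consider the variant of ALS that selects the minimiser closest to $p_\mu^k$. Its increment is $W_{k,\mu}^\dagger(v_{k,\mu}-v_{k,\mu-1})$. If a sequence of this variant satisfies A2\*, then (5) follows from (1), (2) and the Lipschitz continuity of $F'$, and the conclusions of Proposition 3.2 hold. The phenomena below therefore depend on the minimum norm rule.

## 4 A Reversible Recursion with Prescribed Asymptotics

Fix $m\ge2$ and $\beta>2/3$, and let $N\ge4$ be an integer with
$$
(2N+2)\,\sigma<\beta,\qquad\text{where }\sigma:=\frac1{3N-1}.\tag{6}
$$
Every sufficiently large $N$ is admissible.

**Notation 4.1.** The index $k$ is often omitted. For a sequence $g$ we write $g_k^\pm:=g_{k\pm1}$ and $\Delta g:=g^+-g$. Define
$$
t_1:=1,\qquad t^+:=\Big(1-\frac\sigma k\Big)t,\qquad\delta:=t^N,\qquad h:=t\,\delta^2 .
$$
Then $t_k\asymp k^{-\sigma}$.

Let $T$ be a Chebyshev polynomial, $H:\mathbb R\to\mathbb R^m$ a polynomial map, and $\chi\ge0$ a trigonometric polynomial. For $s\in I:=[-\frac12,\frac12]$ and $k\ge k_0$ consider
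$$
\begin{aligned}
\omega^+&=\omega+2\arctan(h/2), & \omega_{k_0}&=0,\\
z^+&=z+h\,\chi(\omega)\,(T(x)-z), & z_{k_0}&=s,\\
x^+&=x+h\,\chi(\omega+\pi)\,(z^+-x), & x_{k_0}&=s,\\
y^+&=y+t\,h\,\chi(\omega)\,(H(x)-y), & y_{k_0}&=0.
\end{aligned}\tag{7}
$$
We take $k_0$ so large that $h\max\chi\le\frac12$. The last three lines are then convex combinations. Hence $x,z\in[-1,1]$, and $y$ is bounded uniformly in $s$.

The pair $(x,z)$ applies $T$ approximately once per revolution of $\omega$. This use of two alternately active variables follows Branicky [2]. The itinerary of $x$ is encoded in $s$ and steers $y$.

**Lemma 4.2.** *One can choose $T,H,\chi,k_0$ with the following property. For every sequence of unit vectors $Y_k\in\mathbb R^m$ with $\|\Delta Y_k\|=O(k^{-\beta})$, there is $s\in I$ such that*
$$
\|y_k(s)-Y_k\|=O(k^{-\sigma/2}).
$$

*Proof.* If the degree of $T$ is large, there are disjoint closed intervals $I_1,\dots,I_{2m}\subset I$ with $T(I_i)=[-\frac34,\frac34]$ and $|T'|\ge3$ on $I_i$. Let $c_1,\dots,c_{2m}$ be the coordinate vectors of $\mathbb R^m$ multiplied by $\pm4\sqrt m$. By the Weierstrass theorem, choose $H$ with $\|H-c_i\|<1$ on $I_i$. Let $\varepsilon>0$ be small, depending on $T$ and $H$. Take $\chi(\omega)=(1+\sin\omega)^n$ with $n$ so large that $\int_0^\pi\chi>1/\varepsilon$ and $\int_\pi^{2\pi}\chi<\varepsilon$.

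Let $k_j$ be the first index with $\omega_k\ge2\pi j$. We call $k_j\le k<k_{j+1}$ the $j$-th period. Its first half consists of the indices with $\omega_k<2\pi j+\pi$. For large $k_0$, the Riemann sum $\sum h_k\chi(\omega_k)$ is at least $1/\varepsilon$ over every first half and at most $\varepsilon$ over every second half. For $\chi(\omega_k+\pi)$ the halves are interchanged.

*Step 1: one period.* Regard $x_k,z_k$ as functions of $(\mathsf x,\mathsf z)=(x_{k_j},z_{k_j})\in[-1,1]^2$. In this step, $O(\varepsilon)$ refers to the $C^1$ norm, with constants depending only on $T$.

Let $M$ be the largest value of $\|\nabla x_k\|$ up to the end of the first half. There we have $\|\nabla z_k\|\le\max\{1,M\max|T'|\}$, and hence
$$
M\le1+\varepsilon\max\{1,M\max|T'|\}.
$$
For small $\varepsilon$ this gives $M\le2$, and then $x_k=\mathsf x+O(\varepsilon)$ throughout the first half. At its end, $z$ is a convex combination of the $T(x_k)$ and of $\mathsf z$, in which $\mathsf z$ has weight at most $\exp(-1/\varepsilon)$. So $z=T(\mathsf x)+O(\varepsilon)$ at that time.

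The same argument applies to the second half with the two variables interchanged. Thus all gradients stay bounded during the period, and
$$
x_{k_{j+1}}=T(\mathsf x)+O(\varepsilon),\qquad z_{k_{j+1}}=T(\mathsf x)+O(\varepsilon).\tag{8}
$$

*Step 2: nested intervals.* A dot denotes the derivative with respect to $s$. Call a closed interval $S_j\subset I$ *good* if $x_{k_j}$ maps it bijectively onto $I$ and $0<|\dot z_{k_j}|\le2|\dot x_{k_j}|$ on $S_j$. The interval $S_0=I$ is good.

Let $S_j$ be good and let $i$ be arbitrary. Consider the subinterval on which $x_{k_j}\in I_i$. By (8), both $\dot x_{k_{j+1}}$ and $\dot z_{k_{j+1}}$ have the form $(T'(x_{k_j})+O(\varepsilon))\dot x_{k_j}$ there, and the values of $x_{k_{j+1}}$ cover $I$. Hence there is a good interval $S_{j+1}\subset S_j$ on which
$$
x_{k_j}\in I_i,\qquad|\dot x_{k_{j+1}}|\ge2|\dot x_{k_j}| .
$$
For intervals nested in this way and for $k$ in period $l<j$, we have $|\dot x_k|\le C2^{l-j}|\dot x_{k_j}|$ on $S_j$. So $x_k$ varies by at most $C2^{l-j}$ on $S_j$.

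Set $\tau_j:=1-\prod(1-t_kh_k\chi(\omega_k))$, with the product over the $j$-th period. Since $j\asymp k_j^{1-(2N+1)\sigma}=k_j^{(N-2)\sigma}$ for $j\geq1$, we have
$$
\tau_j\asymp\sum_{k_j\le k<k_{j+1}}t_kh_k\asymp k_j^{-\sigma}\asymp j^{-1/(N-2)}.\tag{9}
$$
It follows that $y_{k_j}$ varies on $S_j$ by at most $C\sum_{l<j}\tau_l2^{l-j}=O(\tau_j)$.

*Step 3: choice of the itinerary.* Put $D_j:=y_{k_j}-Y_{k_j}$. Given $S_j$, choose $i$ such that $\langle c_i,D_j\rangle\le-4\|D_j\|$ at the midpoint of $S_j$. Use this $i$ to define $S_{j+1}$, and let $s\in\bigcap_jS_j$. By Step 2, at this $s$ we have
$$
\langle c_i,D_j\rangle\le-4\|D_j\|+C\tau_j .
$$

Write $y_{k_{j+1}}=(1-\tau_j)y_{k_j}+\tau_j\bar H_j$. Here $\bar H_j$ is an average of the $H(x_k)$ with weights proportional to $(1+o(1))h_k\chi(\omega_k)$. For large $j$, the second half of the period has total weight at most $2\varepsilon^2$. In the first half, $x_k$ lies within $O(\varepsilon)$ of $I_i$. Thus $\|\bar H_j-c_i\|\le2$. By (6) and (9), $Y$ moves by $o(\tau_j)$ during the period. For large $j$ we obtain
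$$
D_{j+1}=(1-\tau_j)D_j+\tau_j(c_i+w_j),\qquad\|w_j\|\le4,
$$
and therefore
$$
\|D_{j+1}\|^2\le(1-\tau_j)\|D_j\|^2+C\tau_j^2 .
$$
The increments of $j^{-1/(N-2)}$ are $o(\tau_j^2)$, because $N\ge4$. Induction therefore gives $\|D_j\|^2\le Cj^{-1/(N-2)}$. Within a period, $y$ and $Y$ move by $O(\tau_j)$. The assertion follows from (9). ∎

From now on $T,H,\chi,k_0$ are fixed. We map $y$ to the unit sphere of $\mathbb R^{m+1}$ and add a decreasing radius. For large $k$ set
$$
\xi:=\frac{(2y,\ \|y\|^2-1)}{\|y\|^2+1},\qquad
\lambda_k:=\prod_{j\ge k}\frac{1+\delta_j^4}{\langle\xi_j,\xi_{j+1}\rangle},\qquad
r:=\lambda\xi,\qquad\eta:=\frac{\lambda^2-1}{t^{N+1}} .
$$
We have $0\le1-\langle\xi,\xi^+\rangle=\frac12\|\Delta\xi\|^2=o(\delta^4)$. Hence, uniformly in $s$,
$$
\lambda_k^2-1\asymp\sum_{j\ge k}\delta_j^4\asymp k^{1-4N\sigma}=k^{-(N+1)\sigma}.\tag{10}
$$
In particular, $\eta$ is bounded. The definition of $\lambda$ gives
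$$
\lambda\langle\xi,\xi^+\rangle=\lambda^+(1+\delta^4),\qquad\text{that is,}\qquad-\langle r^+,\Delta r\rangle=(\lambda^+)^2\delta^4 .\tag{11}
$$

**Definition 4.3 (The algebra $\mathcal R$).** Let $\iota_k:=1/(k\,t_k^{3N-1})$. The *generators* are the bounded families
$$
t,\quad\iota,\quad\cos\omega,\quad\sin\omega,\quad z,\quad x,\quad\text{the components of }y,\quad\lambda,\quad\eta ,
$$
indexed by $k$ and $s$. Two families are identified if they agree for all $s$ from some index on. The algebra $\mathcal R$ consists of all quotients of real polynomials in the generators whose denominator is bounded away from zero for large $k$, uniformly in $s$.

All elements of $\mathcal R$ are bounded, and those bounded away from zero are units. The components of $\xi$ and $r$ belong to $\mathcal R$.

**Lemma 4.4.** *For every $g\in\mathcal R$ we have $\Delta g\in h\mathcal R$ and $g^+,g^-\in\mathcal R$.*

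*Proof.* Each of the properties $\Delta g\in h\mathcal R$ and $g^-\in\mathcal R$ is preserved by sums, products and inversion of units. For the first property this follows from
$$
\Delta(g\tilde g)=g^+\Delta\tilde g+\tilde g\,\Delta g,\qquad\Delta(1/g)=-\Delta g/(gg^+).
$$
It remains to treat the generators.

We have $1/k=\iota\,t^{3N-1}\in h\mathcal R$. The quotients $t^\pm/t$ and $\iota^\pm/\iota$ are rational functions of $1/k$ with value $1$ at $0$, so they lie in $1+h\mathcal R$. The cosine and sine are covered by
$$
\exp(\mathrm i\omega^+)=\frac{2+\mathrm ih}{2-\mathrm ih}\exp(\mathrm i\omega).
$$
The increments of $z,x,y$ lie in $h\mathcal R$ by (7). The same equations can be solved successively for $x^-,z^-,y^-$, with denominators at least $\frac12$. Thus the assertion holds for $\xi$, and $\|\Delta\xi\|^2\in\delta^4\mathcal R$. Now (11) gives $\Delta\lambda\in\delta^4\mathcal R$ and $\lambda^-\in\mathcal R$.

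So far $\eta$ has not been used. The lemma therefore holds for the smaller algebra $\mathcal R_0$ defined without $\eta$, and
$$
g:=\Delta(\lambda^2)/t^{N+1}\in t^{3N-1}\mathcal R_0\subset h\mathcal R_0 .
$$
The identity $\eta^+=(t/t^+)^{N+1}(\eta+g)$ yields $\Delta\eta\in h\mathcal R$. Its backward shift yields $\eta^-\in\mathcal R$. ∎

## 5 Realisation in a Tensor Format Representation

We first construct bi-affine least squares problems whose coefficients depend on $k$ and $s$. These coefficients are then stored in a third parameter block, which removes the dependence. The stored numbers must themselves be updated by linear equations with stored coefficients. The following lemma shows that finitely many numbers suffice.

Let $\theta=(\theta_1,\dots,\theta_n)$ list the generators, the components of $r$, and the elements $\eta^{(j)}:=t^j\eta$ for $0\le j\le N$.

**Lemma 5.1.** *Let $\mathcal F\subset\mathcal R$ be finite. There are a list $\psi=(\psi_1,\dots,\psi_{n'})$ in $\mathcal R$ that begins with $\theta$, and linear forms*
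$$
G_i(u)=\sum_{j\le i}c_{ij}u_j\qquad(n<i\le n',\ c_{ij}\in\mathcal R),
$$
*with the following properties.*

1. *Each $c_{ii}$ is a unit, and $G_i(\Delta\psi)=0$.*
2. *If $g\in\mathcal F$ or $g=c_{ij}$, then $g$ and $g^-$ are real linear combinations of $1,\psi_1,\dots,\psi_{n'}$.*

*Proof.* Let the unit $Q$, a polynomial in $\theta$, be a common denominator of all $\theta_i^\pm$ and of all $g,g^-$ with $g\in\mathcal F$. For an integer $l\geq1$, let $\psi$ consist of

* the monomials in $\theta$ of degrees $1,\dots,l+\deg Q$, ordered by degree, followed by
* the quotients $M/Q^j$ with $M$ a monomial of degree at most $l$ and $1\le j\le l$, ordered by $j$.

For arbitrary sequences $M,g,\tilde g$, expansion shows that
$$
\Delta(Mg\tilde g)-\tilde g^+\Delta(Mg)-g\,\Delta(M\tilde g)+g\tilde g^+\Delta M=0 .\tag{12}
$$
For a monomial $M\theta_i\theta_j$, use (12) with $g=\theta_i$ and $\tilde g=\theta_j$. This relates its increment, with coefficient $1$, to those of earlier entries. For $M/Q^j$, use (12) with $g=\tilde g=Q$ and with $M/Q^j$ in place of $M$. The increment of $M/Q^j$ then has the coefficient $QQ^+$, which is a unit. Moreover, $M/Q^{j-1}$ and $M/Q^{j-2}$ are linear combinations of $1$ and earlier entries. This proves the first property.

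All coefficients $c_{ij}$ are real linear combinations of
$$
1,\quad\theta_i,\quad\theta_j^+,\quad\theta_i\theta_j^+,\quad Q+Q^+,\quad QQ^+ .
$$
These elements do not depend on $l$. They and their backward shifts belong to $\mathbb R[\theta,1/Q]$, and the same is true for $\mathcal F$. The second property therefore holds for large $l$. ∎

**Proposition 5.2.** *There are a Euclidean space $E$, an index $k_*$, a bounded family $\phi=\phi_k(s)\in E$ with $\Delta\phi\to0$, and bi-affine maps $\rho=\rho_{k,s}$ from $E\times E$ to a Euclidean space, such that the following holds for $k\ge k_*$ and $s\in I$.*

(i) *We have $\rho_{k,s}(\phi_j(\tilde s),\phi_j(\tilde s))=(r_j(\tilde s),0)$ for all $j\ge k_*$ and $\tilde s\in I$.*

(ii) *The coefficients of $\rho$ are fixed affine functions of $\phi$. They are also fixed affine functions of $\phi^+$.*

(iii) *The vector $\phi^+$ is the minimum norm minimiser of both $\|\rho(\cdot,\phi)\|$ and $\|\rho(\phi^+,\cdot)\|$.*

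(iv) *The linear parts of $\rho(\cdot,\phi)$ and $\rho(\phi^+,\cdot)$ have one-dimensional kernels. Their nonzero singular values are bounded away from zero uniformly.*

*Proof.* Let $\zeta$ be a complex sequence with $|\zeta|=1$ and
$$
\zeta^+=\frac{1+\mathrm i\delta}{1-\mathrm i\delta}\,\zeta .
$$
We take $E=\mathbb R\times\mathbb C^{n''}\times\mathbb R^{n'}$ with its real Euclidean inner product, and
$$
\phi:=(1,Z,\psi),\qquad Z=(\gamma_1\zeta,\dots,\gamma_{n''}\zeta),\qquad\gamma_1=1,\quad\gamma_j\in\mathcal R+\mathrm i\mathcal R .
$$
Here $\psi$ comes from Lemma 5.1. Steps 1–3 are valid for every choice of the $\gamma_j$ and of $\mathcal F$, and we make this choice in Step 4.

For $u\in E$, let $a[u]$ be the first coordinate. We write $\zeta[u]$, $Z_j[u]$, $t[u]$, $r[u]$, and so on, for the coordinates of $u$ at the places where $\phi$ contains $\zeta$, $Z_j$, $t$, $r$.

*Step 1: the kernel direction.* Set $\kappa:=\operatorname{Re}\langle Z^+,\Delta Z\rangle=\frac12\|\Delta Z\|^2+\frac12\Delta\|Z\|^2$. By Lemma 4.4,
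$$
\frac{\Delta Z_j}{\Delta\zeta}=\gamma_j+\frac{1+\mathrm i\delta}{2\mathrm i\delta}\Delta\gamma_j\in\mathcal R+\mathrm i\mathcal R
$$
and
$$
\frac\kappa{\delta^2}=\frac2{1+\delta^2}\sum_j\Big|\frac{\Delta Z_j}{\Delta\zeta}\Big|^2+\frac1{2\delta^2}\Delta\sum_j|\gamma_j|^2\ \ge\ 2-O(t).
$$
Thus $\kappa/\delta^2$ is a unit of $\mathcal R$. Define real linear forms $\ell,\tilde\ell,q$ on $E$ by
$$
\ell(u)+\mathrm i\tilde\ell(u):=\frac{1-\mathrm i\delta}{2\mathrm i}\,\bar\zeta\,\zeta[u],\qquad q(u):=\delta\,\ell(u)+\frac{\delta^2}\kappa a[u].
$$
Let $\Gamma(u)$ be the vector with the components
$$
\tilde\ell(u),\qquad Z_j[u]-\frac{\Delta Z_j}{\Delta\zeta}\zeta[u]\ \ (j\ge2),\qquad\theta[u]-\frac{\Delta\theta}{\delta^2}q(u),\qquad G_i(\psi[u])\ \ (i>n).\tag{13}
$$
Substitution gives
$$
\ell(\Delta\phi)=\delta,\qquad q(\Delta\phi)=\delta^2,\qquad\Gamma(\Delta\phi)=0.\tag{14}
$$

The square matrix of $(\ell,q,\Gamma)$ has bounded entries. With suitably ordered rows, it is block triangular in the variables
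$$
\zeta[u],\quad(Z_j[u])_{j\ge2},\quad a[u],\quad\psi_1[u],\ \dots,\ \psi_{n'}[u].
$$
Its diagonal blocks have uniformly bounded inverses, so the whole matrix has a uniformly bounded inverse. In particular, $(q,\Gamma)$ has a one-dimensional kernel. This kernel is spanned by $\mathfrak n:=(-\kappa,\Delta Z,0)$, and
$$
r[\mathfrak n]=0,\qquad\langle\phi^+,\mathfrak n\rangle=-\kappa+\operatorname{Re}\langle Z^+,\Delta Z\rangle=0.\tag{15}
$$

*Step 2: a correction that vanishes on the family.* Define the bi-affine function
$$
B(u,w):=\frac12\Big(1+t^{N+1}\eta^{(0)}[u]+(t[w]-t)\sum_{j=0}^Nt^{N-j}\eta^{(j)}[u]-\langle r[u],r[w]\rangle\Big).
$$
Let $\tilde\phi$ be any member of the family, with entries $\tilde t,\tilde\eta,\tilde r$. The sum telescopes, and
$$
B(\tilde\phi,\tilde\phi)=\tfrac12\big(1+\tilde t^{N+1}\tilde\eta-\|\tilde r\|^2\big)=0 .
$$
Hence $B(u,\phi)=B_1(u-\phi)$ and $B(\phi^+,w)=B_2(w-\phi^+)$, where
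$$
B_1(u)=\tfrac12\big(t^{N+1}\eta^{(0)}[u]-\langle r,r[u]\rangle\big),\qquad
B_2(u)=\tfrac12\big(c\,t[u]-\langle r^+,r[u]\rangle\big),
$$
and $c:=\eta^+\sum_{j=0}^Nt^{N-j}(t^+)^j\in\delta\mathcal R$. Evaluating $B(\phi^+,\phi)$ in both ways shows that $(B_1+B_2)(\Delta\phi)=0$.

The linear form
$$
\begin{aligned}
K(u):={}&-\langle r^+,r[u]\rangle-B_1(u)-B_2(u)\\
={}&-\tfrac12\big(\langle\Delta r,r[u]\rangle+t^{N+1}\eta^{(0)}[u]+c\,t[u]\big)
\end{aligned}
$$
has all its coefficients in $\delta\mathcal R$. By (11), $K(\Delta\phi)=(\lambda^+)^2\delta^4$. Set
$$
\Psi(u,w):=B(u,w)+B_2(u-w)+\frac{\ell(u-\phi^+)K(w-\phi^+)-K(u-\phi^+)\ell(w-\phi^+)}\delta .
$$
The numerator vanishes for $u=w$ and for $u=\phi^+$. Together with (14), this gives
$$
\begin{gathered}
\Psi(\tilde\phi,\tilde\phi)=0,\qquad\Psi(\phi^+,w)=0,\\
\Psi(\phi^++u,\phi)=-\langle r^+,r[u]\rangle-(\lambda^+)^2\delta^3\ell(u).
\end{gathered}\tag{16}
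$$

*Step 3: the least squares problems.* Define
$$
\rho(u,w):=\left(r[u]+\Big(\frac{\Psi(u,w)}{(\lambda^+)^2}-\frac{\delta^4}\kappa\big(a[u]-1\big)\Big)r^+,\ \ \lambda^+q(u-w),\ \ \Gamma(u-w)\right).\tag{17}
$$
Property (i) follows from (16). Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $r^+$. By (14) and (16),
$$
\begin{aligned}
\rho(\phi^++u,\phi)&=\big((1-\delta^2q(u))\,r^++\Pi\,r[u],\ \ \lambda^+(\delta^2+q(u)),\ \ \Gamma(u)\big),\\
\rho(\phi^+,\phi^++u)&=\big(r^+,\ \ -\lambda^+q(u),\ \ -\Gamma(u)\big).
\end{aligned}
$$
Since $\|r^+\|=\lambda^+$, we obtain
$$
\begin{aligned}
\|\rho(\phi^++u,\phi)\|^2&=(\lambda^+)^2(1+\delta^4)\big(1+q(u)^2\big)+\|\Pi\,r[u]\|^2+\|\Gamma(u)\|^2,\\
\|\rho(\phi^+,\phi^++u)\|^2&=(\lambda^+)^2\big(1+q(u)^2\big)+\|\Gamma(u)\|^2 .
\end{aligned}
$$
By Step 1, both expressions are minimal precisely for $u\in\mathbb R\mathfrak n$. By (15), $\phi^+$ is the point of smallest norm on the line $\phi^++\mathbb R\mathfrak n$. This proves (iii).

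Both linear parts annihilate $\mathfrak n$. On the hyperplane $\ell(u)=0$, their squared norms are at least $q(u)^2+\|\Gamma(u)\|^2\ge\|u\|^2/C$. The min-max principle gives (iv).

*Step 4: storing the coefficients.* Write (17) as a polynomial in the real coordinates of $u$ and $w$. Leave aside for the moment the rows of (13) that belong to the $Z_j$ and the $G_i$.

In the remaining rows, $\zeta[u]$ and $\zeta[w]$ enter only through $\ell$ and $\tilde\ell$. The coefficient of each monomial containing one of these coordinates has the form $\operatorname{Re}(\gamma\zeta)$ with $\gamma\in\mathcal R+\mathrm i\mathcal R$. By Lemma 4.4, its backward shift has the same form. These finitely many coefficients do not involve $\kappa$, and they are independent of the choice of the $\gamma_j$ and of $\mathcal F$. We take all factors $\gamma$ that occur in them or in their backward shifts as $\gamma_2,\dots,\gamma_{n''}$. This fixes $Z$ and $\kappa$.

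Since $\ell(\phi^+)=\delta/2$, all other coefficients in these rows lie in $\mathcal R$. So do the coefficients of the rows belonging to the $Z_j$. They form a finite set that does not depend on $\psi$, and we take this set as $\mathcal F$. Lemma 5.1 now fixes $\psi$ and the $G_i$.

With these choices, every coefficient $g$ of $\rho$ and its backward shift $g^-$ are fixed affine functions of $\phi$. Shifting the second relation forward expresses $g$ as an affine function of $\phi^+$. This proves (ii).

Only finitely many identities and estimates in $\mathcal R$ were used, so they all hold from a common index $k_*$ on. Finally, $\phi$ is bounded and $\Delta\phi=O(\delta)$. ∎

**Remark 5.3.** We have $\Delta\phi=\mathfrak n+(\kappa,0,\Delta\psi)$. Each update thus consists of a kernel vector of size $\delta$ and a remainder of size $\delta^2$. This is the square root relation permitted by Lemma 2.4.

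**Theorem 5.4.** *Let $m\ge2$, $\beta>2/3$ and $N\ge4$ with $(2N+2)/(3N-1)<\beta$. There are a tensor format $U$ with $L=d=3$, a tensor $b$, an affine isometry $\mathcal J:\mathbb R^m\to\mathcal V$, and initial guesses indexed by $s\in I$, such that the ALS method with $A=\mathrm{Id}$ has the following properties.*

(a) *For every $s$, A2\* holds. The three micro-step matrices have kernels of dimensions $1,2,1$, in every iteration and at every accumulation point.*

(b) *For every $s$,*
$$
e_k\asymp k^{-\frac{N+1}{3N-1}} .
$$

(c) *For every sequence of unit vectors $Y_k\in\mathbb R^m$ with $\|Y_{k+1}-Y_k\|=O(k^{-\beta})$, there is $s$ such that*
$$
\|v_k-\mathcal J(Y_k)\|=O\big(k^{-\frac1{6N-2}}\big).
$$

*Proof.* We number the iterates from $k_*$ on. A fixed shift of the index affects none of the assertions.

*Step 1: a problem independent of $k$ and $s$.* The bi-affine maps that take the values prescribed in Proposition 5.2 (i) form an affine space $\mathcal H$. It contains every $\rho_{k,s}$. Compose the two affine functions from (ii) with an affine projection onto $\mathcal H$. This gives affine maps $u\mapsto\rho^u$ and $u\mapsto\hat\rho^u$ from $E$ to $\mathcal H$ with
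$$
\rho^{\phi_k(s)}=\hat\rho^{\phi_{k+1}(s)}=\rho_{k,s}.
$$
For the blocks $X_1=u_1\in E$, $X_2=(w_1,u_2)\in E^2$ and $X_3=w_2\in E$, define
$$
R(X_1,X_2,X_3):=\big(\rho^{w_2}(u_1,w_1),\ \hat\rho^{u_1}(u_2,w_2)\big).
$$
This map is affine in each block.

Suppose that $u_1=w_1=u_2=w_2=\phi$, and minimise $\|R\|$ block by block with the minimum norm rule. By (i) and (iii), the three steps are as follows.

| Block | $R$ as a function of the block | New value |
|---|---|---|
| $u_1$ | $\big(\rho(u_1,\phi),\ (r,0)\big)$ | $\phi^+$ |
| $(w_1,u_2)$ | $\big(\rho(\phi^+,w_1),\ \rho(u_2,\phi)\big)$ | $(\phi^+,\phi^+)$ |
| $w_2$ | $\big((r^+,0),\ \rho(\phi^+,w_2)\big)$ | $\phi^+$ |

So one sweep replaces all four copies of $\phi$ by $\phi^+$. Let $R_{k,\mu}$ be the linear part in the $\mu$-th step. By (iv), these maps have kernels of dimensions $1,2,1$, and their nonzero singular values are bounded away from zero.

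*Step 2: homogenisation.* Let $P_1=P_3=\mathbb R\times E$ and $P_2=\mathbb R\times E^2$. There is a unique trilinear map $U$ with
$$
U\big(c_1(1,X_1),\,c_2(1,X_2),\,c_3(1,X_3)\big)=\tfrac3{\sqrt2}\,c_1c_2c_3\,\big(1,R(X_1,X_2,X_3)\big).
$$
Set $b:=\frac3{\sqrt2}(1,0)$. After appending zero coordinates, we may identify the target space isometrically with a tensor space of order three. With $c:=c_1c_2c_3$ we have
$$
2F+1=\frac{\|U-b\|^2}{\|b\|^2}=(c-1)^2+c^2\|R\|^2 .
$$
The minimum over $c$ is $\|R\|^2/(1+\|R\|^2)<1$, attained at $c=1/(1+\|R\|^2)$.

Consider a micro-step in which the two fixed blocks have positive first coordinates. A candidate with first coordinate zero gives $2F+1\ge1$ and is not optimal. The minimisers are therefore the vectors $c_\mu(1,X_\mu)$ in which $X_\mu$ minimises $\|R\|$ and $c_\mu$ has one common positive value. The one of smallest norm has the $X_\mu$ of smallest norm. Thus the ALS method reproduces the iteration of Step 1.

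We start with four copies of $\phi_{k_*}(s)$ and with $c_1=c_2=c_3=(1+2\lambda_{k_*}^2)^{-1/3}$. Then $c=1/(1+\|R\|^2)$ at all times. Since $\|R\|$ does not increase and each micro-step changes only one factor, every $c_\mu$ is nondecreasing. Their product is at most $1$, so they converge to positive limits; compare [12, Propositions 6 and 7]. Hence the parameters are bounded and $\underline p_{k+1}-\underline p_k\to0$.

*Step 3: the assertions.* Up to a scalar factor with a positive limit,
$$
W_{k,\mu}=\begin{pmatrix}1&0\\ *&R_{k,\mu}\end{pmatrix}.
$$
By Step 1, these matrices and all their subsequential limits have kernels of dimensions $1,2,1$. Since $\underline p_{k+1}-\underline p_k\to0$, every $W_\mu(\underline p^*)$ with $\underline p^*\in\mathcal P$ is such a limit. This proves (a).

After complete sweeps we have
$$
v_k=\frac3{\sqrt2}\,\frac{\big(1,(r_k,0),(r_k,0)\big)}{1+2\lambda_k^2},\qquad
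f(v_k)=-\frac1{2(1+2\lambda_k^2)},\qquad
e_k=\frac{\lambda_k^2-1}{3(1+2\lambda_k^2)} .
$$
Assertion (b) follows from (10).

For $Y\in\mathbb R^m$ let $\hat Y:=(Y,0)\in\mathbb R^{m+1}$, and define the affine isometry
$$
\mathcal J(Y):=\tfrac1{\sqrt2}\big(1,(\hat Y,0),(\hat Y,0)\big).
$$
The map $y\mapsto\xi$ is Lipschitz continuous and sends each unit vector $Y$ to $\hat Y$. Therefore
$$
\|v_k-\mathcal J(Y_k)\|\le C\|y_k-Y_k\|+C(\lambda_k-1).
$$
Lemma 4.2 and (10) give (c). ∎

**Corollary 5.5.** *There is no $\alpha>1/3$ such that $e_k=O(k^{-\alpha})$ holds for all tensor formats and all ALS sequences satisfying A2\*. This remains true if $L=3$ and $A=\mathrm{Id}$ are prescribed.*

*Proof.* Apply Theorem 5.4 (b) with $\beta=1$, for which every $N\ge4$ is admissible. The exponent $(N+1)/(3N-1)$ tends to $1/3$. ∎

## 6 Examples

In the first two examples, $m\ge2$ and $\beta\in(\frac23,1)$ are fixed. We use a single problem from Theorem 5.4 and vary only the initial guess. Assumption A2\* holds throughout.

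### 6.1 Example 1: Prescribed Accumulation Points

By (2), every ALS sequence $(v_k)$ is bounded, its increments tend to zero, and $\|v_k\|_A$ converges. Its set of accumulation points is therefore a nonempty compact connected subset of a sphere for the $A$-norm. Up to isometry, stable ranks impose no further restriction.

Let $\mathcal K$ be a nonempty compact connected subset of the unit sphere of $\mathbb R^m$. For each $j$, choose a finite chain in $\mathcal K$ with consecutive distances at most $1/j$ that comes within $1/j$ of every point of $\mathcal K$. Let each chain start where the previous one ends. Join consecutive points by shortest great circle arcs, and traverse these arcs with steps of length $k^{-\beta}$, shortened at their end points. Since $\sum k^{-\beta}=\infty$, every arc is completed. The resulting sequence $(Y_k)$ has the accumulation set $\mathcal K$.

By Theorem 5.4 (c), some initial guess produces the accumulation set $\mathcal J(\mathcal K)$. Other radii are obtained by scaling $U$ and $b$. In particular, the isolation hypothesis of [4, Theorem 4.21] and the discreteness hypothesis of [4, Corollary 4.22] cannot be dropped, even under A2\*. Three blocks are the fewest possible, since Proposition 3.2 requires only boundedness when $L=2$.

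### 6.2 Example 2: Arbitrarily Slow Convergence

Let $(\varepsilon_k)$ be any positive null sequence. After enlarging it, we may assume that it is nonincreasing and that $\varepsilon_k\ge1/\log(k+1)$. Define
$$
\vartheta_1:=\varepsilon_1,\qquad\vartheta_{k+1}:=\max\{\varepsilon_{k+1},\ \vartheta_k-k^{-\beta}\}.
$$
Then $\vartheta_k\ge\varepsilon_k$, $|\Delta\vartheta_k|\le k^{-\beta}$ and $\vartheta_k\to0$. Apply Theorem 5.4 (c) to $Y_k=(\cos2\vartheta_k,\sin2\vartheta_k,0,\dots,0)$. The ALS sequence converges to $\bar v=\mathcal J(1,0,\dots,0)$, but
$$
\|v_k-\bar v\|\ge2\sin\vartheta_k-O\big(k^{-1/(6N-2)}\big)\ge\varepsilon_k
$$
for all large $k$. Thus A2\* and an isolated accumulation point together imply no rate for $\|v_k-\bar v\|$, even for a fixed problem and a fixed limit.

### 6.3 Example 3: The Limiting Exponent

Let $Y_k$ run around a great circle with angular increments $k^{-2/3}$. Suppose that an ALS sequence, in any tensor format, satisfies $\|v_k-\mathcal J(Y_k)\|\to0$ for some isometry $\mathcal J$. Up to step $k$, the sequence $Y$ completes a number of half turns of order $k^{1/3}$. During each sufficiently late half turn, $v$ travels a distance of at least $1$. Hence
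$$
\sum_{j\le k}\|v_{j+1}-v_j\|\ge k^{1/3}/C
$$
for large $k$. By Theorem 3.1, this sequence violates A2\*. The condition $\beta>2/3$ in Theorem 5.4 is therefore necessary for shadowing under A2\*.
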